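# Higher-order Multicuts with Repulsive Products: Conditionally Optimal Quasi-polynomial Approximation for Planar Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order multicut energies can be minimized within a logarithmic factor. We study what becomes of this guarantee when the order is unbounded. Our energies combine attractive higher-order Potts terms with repulsive products, which charge a cost unless at least one node pair from a given list is separated. Let $N$ be the number of variables and factors. If the attractive terms form a planar factor graph, a randomized quasi-polynomial algorithm achieves the ratio $O((\log N/\log\log N)^2)$. This ratio is optimal for quasi-polynomial algorithms up to a constant factor, unless NP has randomized algorithms of runtime $2^{n^\delta}$ for every $\delta>0$. The lower bound already holds for pairwise attractive terms on series-parallel graphs. For these models, no polynomial algorithm or relaxation has a logarithmic guarantee unless P = NP.

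## 1 Introduction

### 1.1 Overview, Motivation

Unsupervised segmentation asks for a partition of the nodes of a graph into an unknown number of segments. Costs that depend only on this partition are *label permutation invariant (LPI)*. Kappes, Speth, Reinelt and Schnörr [1] showed how to include LPI terms in the multicut framework by writing them as products of edge indicators. Such a product needs one auxiliary variable, regardless of how many nodes it involves. Their experiments contain factors of order 651.

We consider two kinds of terms:

(i) *attractive Potts terms*, which charge a cost if a set of nodes is split, and

(ii) *repulsive products*, which charge a cost if none of several node pairs is separated.

Together they cover second-order models with arbitrary couplings and the higher-order Potts terms of either sign used by Kim et al. [2].

For second-order models, linear programming yields a logarithmic approximation ratio. Kappes et al. suggest that the proof might carry over to higher orders [1, Sec. 5.3.2]. We show that, unless P = NP, no efficient method has such a guarantee for unbounded order, even on very simple planar graphs. For planar models and quasi-polynomial runtime we then identify the correct ratio. Assuming that NP has no randomized subexponential algorithms, it is

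$$\Theta\big((\log N/\log\log N)^2\big).$$

Both bounds have the same explanation. A segment boundary can be described on $L\approx\log N/\log\log N$ scales. A random boundary drawn from one scale downwards retains a fraction of about $1/h$ of the benefit located $h$ scales below. Summing over $h$ leaves a loss of $L/\log L$, and covering all repulsive terms costs another factor $\log N$.

### 1.2 Related Work

In the **second-order case**, the problem is weighted correlation clustering, which has an $O(\log N)$-approximation [3]. There is an approximation scheme if the attractive and repulsive edges together form a planar graph [4].

For **higher-order Potts terms** of order at most $r$, the ratio $O(r\log N)$ is known [5]. Pairwise attractive terms combined with repulsive Potts terms give the Steiner multicut problem [6]. This problem and the more general requirement cut problem have $O(\log^2N)$-approximations and inherit an $\Omega(\log N)$ lower bound from set cover [7, 8]. Mallek and Simonov [9] remove one logarithm on certain sparse graphs.

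**Repulsive products** with arbitrary lists of pairs occur, in a vertex-deletion version, as the disjunctive multicut problem of Osipov and Wahlström [10]. We know of no earlier superlogarithmic lower bound for these terms. Our lower bound uses lists that are not connected, so it does not apply to Steiner multicut.

Regarding **techniques**, the closest work concerns group and directed Steiner trees. Halperin and Krauthgamer [11] proved $\log^{2-\varepsilon}$-hardness by a recursive composition in which a hitting probability decays like $1/h$. We take this idea from them and realize it on recursive series-parallel graphs similar to those of [12]. Top-down rounding on a tree is due to Garg, Konjevod and Ravi [13]. Enumerating intermediate nodes of a walk follows [14]. Gaining one factor $\log\log N$ by a wide, shallow recursion follows [15, 16].

Cuts raise two additional issues. They need not be attached to a root, so a solution may start at any scale. Moreover, separation is a parity condition, so independently rounded pieces of a boundary can cancel.

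### 1.3 Contribution

1. We prove that ratio $o((\log N/\log\log N)^2)$ is impossible in quasi-polynomial time, even for pairwise attractive terms on series-parallel graphs, unless NP has subexponential algorithms. The reduction is deterministic.

2. We give a matching randomized quasi-polynomial algorithm for all models whose attractive factor graph is planar. Terms of both kinds may have any order.

3. We obtain the ratio $O(\log^2N)$ in polynomial time for these models. By Räcke's theorem [17], it also holds for pairwise attractive terms on arbitrary graphs. Under the assumption in item 1, both results are optimal up to a factor $O((\log\log N)^2)$.

### 1.4 Organization

Sec. 2 states the problem and the results. Sec. 3 reduces planar models to the search for a single good cut, which is found in Sec. 4. The lower bound is proved in Sec. 5, and Sec. 6 concludes. The polynomial-time algorithms are given in the appendix.

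## 2 Problem Formulation

### 2.1 Basic Definitions

A *model* has a set $V$ of variables, attractive factors $\mathcal F^+$ and repulsive factors $\mathcal F^-$. Each $f\in\mathcal F^+$ has a scope $ne(f)\subseteq V$ with at least two nodes and a rational weight $w_f\ge0$. Each $f\in\mathcal F^-$ has a nonempty set $E_f$ of pairs of distinct nodes and a rational weight $\beta_f\geq0$. We minimize

$$J(x)=\sum_{f\in\mathcal F^+}w_f\,\mathbb I\big(x\text{ is not constant on }ne(f)\big)+\sum_{f\in\mathcal F^-}\beta_f\prod_{uv\in E_f}\mathbb I(x_u=x_v)\tag{P}$$

over $x\in\{1,\dots,|V|\}^V$. Ratios refer to this normalization, in which every term has minimum zero. We write

$$n=|V|+|\mathcal F^+|,\qquad g=|\mathcal F^-|,\qquad N=n+g,$$

and denote the $j$-th harmonic number by $H_j$.

A labeling or cut *resolves* $f\in\mathcal F^-$ if it separates some pair of $E_f$. If $E_f$ is connected, the product is the higher-order Potts function of [1, Sec. 4.4]. By Möbius inversion on the partition lattice, general products span all LPI functions.

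**Definition 2.1** (Planar model). *A model is planar if the bipartite incidence graph of $V$ and $\mathcal F^+$ is planar. No condition is placed on $\mathcal F^-$.*

Some restriction on the attractive terms is needed for polylogarithmic ratios. If all scopes share a root node, choosing the nodes separated from it is the red-blue set cover problem. That problem has no polylogarithmic approximation unless NP has quasi-polynomial algorithms [18].

### 2.2 Main Results

**Theorem 2.1** (Upper bounds).

**(a)** *For planar models, a randomized algorithm approximates (P), with probability at least $2/3$, within*

$$O\!\left(\frac{\log n\,\log(2g)}{(\log\log n)^2}\right).$$

*Its runtime is $2^{O(\log^3n)}$ times a polynomial in the input length.*

**(b)** *The ratio $O(\log n\log(2g))$ is achievable in deterministic polynomial time for planar models, and for all models whose attractive factors are pairwise.*

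**Theorem 2.2** (Lower bounds). *Consider models whose attractive factors are the edges of a series-parallel graph, with weights in $\{0,1\}$, and in which every $E_f$ consists of edges of this graph. The minimum of (P) cannot be approximated*

**(a)** *within $O(\log N)$ in polynomial time, unless $\mathrm P=\mathrm{NP}$;*

**(b)** *within $\log^{2-\varepsilon}N$, for fixed $\varepsilon>0$, in quasi-polynomial time, unless NP has quasi-polynomial algorithms;*

**(c)** *within $o((\log N/\log\log N)^2)$ in quasi-polynomial time, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*

*The same holds for randomized algorithms with the corresponding bounded-error classes, and with $|V|$ in place of $N$.*

Thms. 2.1(a) and 2.2(c) together give the threshold stated in Sec. 1.1. Since Thm. 2.2 concerns the optimal value, it also limits the integrality gap of every efficiently solvable relaxation.

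## 3 Reduction of Planar Models to Single Cuts

### 3.1 Basic Definitions

Fix a planar model. By adding pairwise factors of weight zero, we make its attractive factor graph connected. Embed this graph and replace each factor by a cycle through its neighbors in their cyclic order. A pairwise factor becomes two parallel edges.

This yields a connected plane multigraph $G=(V,E)$ with $m=|E|=O(n)$. Every edge belongs to one factor, and every factor is a face. Let $D$ be the dual of $G$, with the same edge set $E$. Each edge of $D$ joins a factor to a face that is not a factor.

We regard edge sets as vectors in $\mathbb F_2^E$. The cuts of $G$ form the cycle space of $D$. Cuts that are simple cycles of $D$ are called *bonds*.

For every pair $p=uv$, fix a $u$–$v$ path in $G$. Let $\chi_p(Z)$ be the number of its edges in $Z$, modulo 2. The map $\chi_p$ is linear, and a cut $Z$ separates $p$ exactly if $\chi_p(Z)=1$. In particular, a pair separated by a sum of cuts is separated by one of the summands.

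Let $\emptyset\ne R\subseteq\mathcal F^-$. The *density* of a priced collection of cuts is its price divided by the number of factors in $R$ that it resolves. It is infinite if none is resolved.

**Definition 3.1** (Oracle). *An $\alpha$-oracle receives lengths $\ell\in\mathbb Q_{\ge0}^E$ and a set $R$, and prices each cut $Z$ at $\ell(Z)$. It returns a cut whose density is at most $\alpha$ times the least density of a bond.*

### 3.2 Covering a Segmentation

An attractive factor is paid once, even if many cuts pass through it. We account for this by allowing each cut two factors free of charge.

For $a,b\in\mathcal F^+$, possibly equal, let $\ell^{ab}$ give length zero to the edges of $a$ and $b$, and length $w_f$ to the edges of every other factor $f$.

- An *$(a,b)$-bundle* is a set of cuts. Its price is $w_b$ plus their total $\ell^{ab}$-length.
- An *$a$-star* is a set of $(a,b)$-bundles with varying $b$. Its price is $w_a$ plus their total price.

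The factors split by the cuts of a star have total weight at most its price.

**Lemma 3.1.** *Let a labeling split the attractive factors $X\subseteq\mathcal F^+$. There are stars consisting of bonds, of total price at most $11\,w(X)$, that separate every pair separated by the labeling.*

*Proof.* Let $D_X\subseteq D$ consist of all edges of the factors in $X$. The cut around each label class lies in the cycle space of $D_X$. For each block of $D_X$ that contains a cycle, take the boundaries of all faces of that block. These cycles span the cycle space of $D_X$, so they separate all required pairs.

For such a cycle $C$, let $Q(C)$ consist of its two heaviest factors, or of its only factor. Put $X_t=\{f\in X\mid w_f>t\}$. The cycle uses two edges at each of its factors. With the factors of $Q(C)$ free, its length is therefore

$$2\int_0^\infty\big(|C\cap X_t|-2\big)_+\,dt.\tag{1}$$

Suppose a block contains $s$ nodes of $X_t$, and $k\ge1$ of its faces contain at least three of them. The incidence graph of these nodes and faces is simple, bipartite and planar. It has at most $2(s+k)-4$ edges, so the integrands of the block sum to at most $2s-4$.

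The incidence graph of blocks and nodes is a forest, whence $\sum_{\text{blocks}}(s-1)_+\le|X_t|$. The lengths (1) thus sum to at most $4w(X)$.

The two-element sets $Q(C)$ form a simple graph on $X$. This graph is planar: within a block, each pair can be drawn inside its face, and the blocks are joined in a forest pattern. Orient it with out-degrees at most five.

Put $C$ into the $(a,b)$-bundle of the $a$-star if $Q(C)$ is directed from $b$ to $a$. Put it into the $(a,a)$-bundle if $Q(C)=\{a\}$. Each factor is paid for at most one star and at most six bundles. The total price is at most $(4+1+6)\,w(X)$. □

### 3.3 Reduction Theorem

**Theorem 3.1.** *With polynomially many calls to an $\alpha$-oracle, (P) can be approximated on planar models within $44\,\alpha H_g$.*

*Proof.* We use a nested greedy argument in the manner of [19]. Suppose we can match, within a factor $\alpha$, the best density of an object from some family. We claim that we can match, within $2\alpha$, the best density of a collection of such objects that carries an additional fixed price $c_0$.

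Repeatedly select an object for the factors that remain unresolved, and return the prefix of least density. Suppose a comparison collection resolves $k$ factors at price $c_0+c$. While we have resolved fewer than $k/2$ factors, one of its members has density at most $2c/k$ on the rest. The first prefix that resolves at least $k/2$ factors therefore has density at most $2c_0/k+2\alpha c/k$. This proves the claim.

Apply the claim to bundles and then to stars, trying all $a$ and $b$. We obtain a star whose density is within $4\alpha$ of that of any star consisting of bonds.

Now cover $\mathcal F^-$ greedily, using stars and single factors $f$ at price $\beta_f$. By Lemma 3.1 there is a comparison cover of price at most $11\min J$. The greedy cover thus costs at most $44\,\alpha H_g\min J$.

Give two nodes the same label exactly if no selected cut separates them. The energy of this labeling is at most the price of the cover. □

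## 4 Relaxation and Rounding

### 4.1 Approach

We construct an oracle for given $\ell$ and $R$. Assume $m\ge4$, and put

$$B=\lceil\log_2m\rceil,\qquad L=\lceil\log_Bm\rceil .$$

Walks in $D$ are represented in a tree whose layers alternate between *choice nodes* and their *options*. Choice nodes have depths $0,\dots,L$, and an option has the depth of its parent. Every choice node other than the root $\rho$ carries a pair $(a,b)$ of nodes of $D$.

- At depths $1,\dots,L-1$, there is one option for every sequence $a=a_0,a_1,\dots,a_B=b$. Its $B$ children are new choice nodes carrying the pairs $(a_{t-1},a_t)$.
- The root has such an option for every sequence with $a_0=a_B$. It also has one *empty* leaf option $\gamma_0$.
- At depth $L$, the options are leaves. There is one for each edge of $D$ between $a$ and $b$, and an empty one if $a=b$.

The tree has $m^{O(BL)}=2^{O(\log^3n)}$ nodes.

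A *plan* at a choice node $\mu$ is a subtree that starts at $\mu$, takes one option at each choice node reached, and takes all children of each option reached. Its leaves form a walk from $a$ to $b$, or a closed walk if $\mu=\rho$.

Let $Z(P)\in\mathbb F_2^E$ be the sum of the leaves of a plan $P$, and write $\chi_p(P)=\chi_p(Z(P))$. We use two facts:

- If $P,P'$ are plans at the same node, then $Z(P)+Z(P')$ is a cut.
- Every bond is the walk of a root plan, because $B^L\ge m$.

### 4.2 Relaxation, Constraints

Let $C^*$ be a bond of least density, and let it resolve $k$ factors. We try all values of $k$.

There is a variable $\xi_\nu\ge0$ for each tree node $\nu$. There is also a variable $\lambda_{f,p,P}\ge0$ for each $f\in R$, each $p\in E_f$ and each root plan $P$ with $\chi_p(P)=1$. With empty leaves having length zero, the relaxation reads

$$\min\ \sum_{\text{leaves }\gamma}\ell(\gamma)\,\xi_\gamma\tag{2a}$$

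subject to

$$\xi_\rho=2,\qquad\xi_{\gamma_0}=1,\tag{2b}$$

$$\xi_\mu=\sum_{\gamma\text{ option of }\mu}\xi_\gamma,\qquad \xi_{\mu'}=\xi_\gamma\ \text{ for each child }\mu'\text{ of an option }\gamma,\tag{2c}$$

$$\sum_{p\in E_f}\sum_{P\ni\gamma}\lambda_{f,p,P}\le\xi_\gamma\qquad\text{for all }f\in R\text{ and all options }\gamma,\tag{2d}$$

$$\sum_{f,p,P}\lambda_{f,p,P}\ge k.\tag{2e}$$

A plan of $C^*$ together with the empty plan gives a feasible solution: for each resolved factor, select one separated pair. The optimum is therefore at most $\ell(C^*)$.

The variables $\lambda$ have a compact description. For fixed $(f,p)$, use one nonnegative variable for each option $\gamma$ and each assignment $\epsilon$ of bits to its children. Define the *parity* of $(\gamma,\epsilon)$ as the sum of these bits, or as $\chi_p(\gamma)$ if $\gamma$ is a leaf. Impose two conditions:

- At each non-root choice node and for each bit $\sigma$, the weight with which the parent assigns $\sigma$ to the node equals the weight of the node's options of parity $\sigma$.
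- At the root, parity zero has weight zero.

Weighted root plans with $\chi_p=1$ give such weights. Conversely, sampling from the root downwards decomposes such weights into plans with $\chi_p=1$. Constraints (2d) and (2e) involve only the total weights of options. Since $2^B\le2m$, program (2) can be solved in time polynomial in the size of the tree and the input length.

### 4.3 Rounding Fractional Solutions

Fix an optimal solution and discard all nodes with $\xi_\nu=0$. A *random plan* at $\mu$ is drawn from the top downwards. At each choice node $\mu'$ reached, it independently takes option $\gamma$ with probability $\xi_\gamma/\xi_{\mu'}$. It contains a descendant $\nu$ of $\mu$ with probability $\xi_\nu/\xi_\mu$.

A *trial* at $\mu$ draws two independent random plans $P,P'$ and returns the cut $Z(P)+Z(P')$.

#### 4.3.1 Witnesses

Separation of a pair depends on an entire plan. We first attribute it to a single option.

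Let $m_p(\mu)$ be the more likely value of $\chi_p$ on a random plan at $\mu$, with ties resolved as zero. By (2b), $m_p(\rho)=0$. For an option $\gamma$ of $\mu$, define its *deviation* in $\mathbb F_2$ by

$$d_p(\gamma)=m_p(\mu)+\begin{cases}\chi_p(\gamma),&\text{if }\gamma\text{ is a leaf},\\ \sum_{\mu'\text{ child of }\gamma}m_p(\mu'),&\text{otherwise.}\end{cases}$$

Telescoping gives, for every plan $P$ at $\mu$,

$$\chi_p(P)+m_p(\mu)=\sum_{\gamma\in P}d_p(\gamma).\tag{3}$$

We call $(p,\omega)$ a *witness* if $d_p(\omega)=1$ and $d_p(\gamma)=0$ for every option $\gamma$ above $\omega$. By (3), every root plan with $\chi_p=1$ contains an option $\omega$ such that $(p,\omega)$ is a witness.

**Lemma 4.1.** *Let $(p,\omega)$ be a witness, and let $\mu$ be a choice node above $\omega$. Conditioned on $\omega\in P$, a trial at $\mu$ separates $p$ with probability at least $1/2$.*

*Proof.* The deviations on the path from $\mu$ to $\omega$ sum to one. The remainder of $P$ consists of independent random plans $P_{\mu'}$ at the choice nodes $\mu'$ hanging off this path, including the children of $\omega$. By (3),

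$$\chi_p(P)+\chi_p(P')=1+\big(\chi_p(P')+m_p(\mu)\big)+\sum_{\mu'}\big(\chi_p(P_{\mu'})+m_p(\mu')\big).$$

The bracketed bits are independent, and each equals one with some probability $t_i\le1/2$. Their sum is zero with probability $\frac12\big(1+\prod_i(1-2t_i)\big)\ge\frac12$. □

#### 4.3.2 Probability of Resolving a Factor

Fix $f\in R$. Assign each weight $\lambda_{f,p,P}>0$ to one witness $(p,\omega)$ with $\omega\in P$. Let $z(p,\omega)$ be the total weight received, and consider only witnesses with $z>0$. Constraint (2d) implies

$$\sum_{(p,\omega):\ \omega\text{ equal to or below }\gamma}z(p,\omega)\le\xi_\gamma\qquad\text{for every option }\gamma.\tag{4}$$

**Lemma 4.2.** *A trial at a choice node $\mu$ of depth $i$ resolves $f$ with probability at least*

$$\frac1{4\xi_\mu}\sum_{(p,\omega):\ \omega\text{ below }\mu}\frac{z(p,\omega)}{\operatorname{depth}(\omega)-i+1}.$$

*Proof.* All sums range over witnesses below $\mu$. Put

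$$Y=\sum_{(p,\omega)}\frac{z(p,\omega)}{\xi_\omega}\,\mathbb I(\omega\in P).$$

The path from $\mu$ to $\omega$ contains $h_\omega=\operatorname{depth}(\omega)-i+1$ options. Condition on $\omega\in P$. An option $\omega'$ then belongs to $P$ with probability at most $\xi_{\omega'}/\xi_\gamma$, where $\gamma$ is the deepest option common to the paths from $\mu$ to $\omega$ and to $\omega'$. If there is no common option, the probability is zero. Grouping by $\gamma$ and using (4) gives $\mathbb E[Y\mid\omega\in P]\le h_\omega$.

Let $A_{p,\omega}$ be the event that $\omega\in P$ and the trial separates $p$. Lemma 4.1 gives

$$\Pr[A_{p,\omega}]\ge\frac{\xi_\omega}{2\xi_\mu},\qquad\mathbb E[Y\mid A_{p,\omega}]\le2h_\omega.$$

We conclude as in de Caen's inequality [20]. Reading $0/0$ as zero, we have pointwise

$$\mathbb I(f\text{ is resolved})\ge\sum_{(p,\omega)}\frac{z(p,\omega)}{\xi_\omega}\,\frac{\mathbb I(A_{p,\omega})}{Y}.$$

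By Jensen's inequality, the expectation of the last fraction is at least

$$\frac{\Pr[A_{p,\omega}]}{\mathbb E[Y\mid A_{p,\omega}]}\ge\frac{\xi_\omega}{4\xi_\mu h_\omega}.\qquad\square$$

### 4.4 Algorithm

Put $\kappa_\rho=L+1$, and $\kappa_\mu=1$ for all other choice nodes. Let $M=\sum_\mu\kappa_\mu\xi_\mu$. The values $\xi_\mu$ at depth $i\ge1$ sum to $B^i$, so $M$ is polynomial in $m$.

---

**Algorithm 1** Oracle

1. For $k=1,\dots,|R|$, solve (2). If it is feasible, repeat the following polynomially many times: draw a choice node $\mu$ with probability $\kappa_\mu\xi_\mu/M$ and perform a trial at $\mu$.
2. Return the cut of least density found.

---

**Theorem 4.1.** *With exponentially small failure probability, Alg. 1 is an $\alpha$-oracle for $\alpha=16(2L+1)/H_{L+1}$.*

*Proof.* Consider the correct value of $k$. Let $Z$ be the cut obtained in one repetition, and let $r(Z)$ be the number of factors of $R$ that it resolves.

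At each depth, the expected walk lengths of the random plans, weighted by $\xi_\mu$, sum to the objective (2a). Hence

$$\mathbb E\,\ell(Z)\le2(2L+1)\,\ell(C^*)/M.$$

A witness of depth $j$ has one choice node above it at each depth $0,\dots,j$. Summing Lemma 4.2 over these nodes, its weight receives the coefficient

$$\frac1{4M}\left(\frac{L+1}{j+1}+H_j\right)\ge\frac{H_{L+1}}{4M}.$$

With (2e), this gives $\mathbb E\,r(Z)\ge kH_{L+1}/(4M)$. Thus $\mathbb E\,\ell(Z)\le\theta\,\mathbb E\,r(Z)$ for $\theta=\frac\alpha2\,\ell(C^*)/k$.

Outcomes with $\ell(Z)>2\theta\,r(Z)$ contribute at most half of $\mathbb E\,r(Z)$. Since $r(Z)\le g$, one repetition yields $r(Z)\ge1$ and density at most $2\theta$ with probability at least $1/(8Mg)$. Polynomially many repetitions therefore suffice. □

Since $L=\Theta(\log m/\log\log m)$, we have $\alpha=O(\log n/(\log\log n)^2)$. Together with Thm. 3.1, this proves Thm. 2.1(a).

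## 5 Hardness of Approximation

### 5.1 Set-Up

We use four published results.

**(T1) Gap satisfiability** [21]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, for which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**(T2) Set cover** [22, 23]. For some $c_0>0$, a polynomial-time reduction maps a formula of length $k$ to a set system $(U,\mathcal S)$ with $\bigcup\mathcal S=U$ and an integer $t$. If the formula is satisfiable, $t$ sets cover $U$. Otherwise every cover has more than $c_0t\ln k$ sets. The gap is usually expressed in the size of the set system, which is polynomially related to $k$.

**(T3) Expanders** [24, Ch. 21]. For each $L\geq2$ there is a degree $\Delta=L^{O(1)}$ with the following property. On any finite set, one can construct in polynomial time a $\Delta$-regular multigraph such that, for subsets $S,S'$ of relative sizes $s,s'$, a uniformly random arc $(\zeta,\zeta')$ satisfies

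$$\Pr[\zeta\in S,\ \zeta'\in S']\ge ss'-\frac{\sqrt{ss'}}{2L}.$$

This is the mixing lemma applied to a power of a constant-degree expander.

**(T4) Hitting sets** [25]. Given a finite set $I$, an integer $d$ and $\varepsilon>0$, one can construct in time polynomial in $|I|d/\varepsilon$ a subset of $I^d$ that meets every product set of relative size at least $\varepsilon$.

Fix a formula $\Phi$ as in (T1), with $q$ clauses, and an integer $2\le L\le q$. Put $\eta=\varepsilon_0/60$.

### 5.2 A Recursive Model

**Graph.** A *letter* is a pair $(C,a)$, where $C$ is a clause and $a$ is one of the seven assignments to its variables that satisfy it. The graph $G_L$ has an edge $e_\sigma$ for every word $\sigma$ of at most $L$ letters.

Start with the edge of the empty word. For each word $\sigma$ with $|\sigma|<L$ and each clause $C$, join the ends of $e_\sigma$ by a new path consisting of the seven edges $e_{\sigma(C,a)}$. The result is series-parallel. Edges with $|\sigma|=L$ have weight one, and all others have weight zero.

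**Tests.** Let $\Omega$ be the set of triples $(v,C,C')$, where $C\ne C'$ are clauses containing the variable $v$. There are $3q/5$ variables, so $|\Omega|=12q$.

We define sets $\Omega_h$ of *seeds*, and for each $\zeta\in\Omega_h$ a set $W(\zeta)$ of words of length $h$. The set $\Omega_0$ has one seed, whose only word is the empty word. A seed of $\Omega_{h+1}$ consists of a triple $(v,C,C')\in\Omega$ and an arc $(\zeta,\zeta')$ of the expander (T3) on $\Omega_h$. Its words are

$$\{(C,a)\sigma\mid a(v)=1,\ \sigma\in W(\zeta)\}\ \cup\ \{(C',a)\sigma\mid a(v)=0,\ \sigma\in W(\zeta')\}.\tag{5}$$

Thus $|\Omega_h|=(12q\Delta)^h$. As in the generator of [26], the expander makes the two branches nearly independent without squaring the number of seeds.

The *test* of a seed $\zeta$ is the nonempty edge set $\{e_\sigma\mid\sigma\in W(\zeta)\}$. A labeling *passes* the test if it cuts one of these edges.

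Let $I$ be the list of the tests of $\Omega_1,\dots,\Omega_L$, in which each seed of $\Omega_j$ is repeated $|\Omega_L|/|\Omega_j|$ times. A uniform member of $I$ then has a uniform level $j$ and a uniform seed in $\Omega_j$. Both $G_L$ and $I$ have size $q^{O(L)}$.

**Lemma 5.1.** *If $\Phi$ is satisfiable, some labeling of $G_L$ with two labels has cut weight $q^L$ and passes all tests.*

*Proof.* Let $a_C$ be the restriction of a satisfying assignment to $C$. Cut exactly the edges whose words use only letters $(C,a_C)$.

Each path added at a cut edge then contains exactly one cut edge, and each path added at an uncut edge contains none. By induction, these edges form the cut of a labeling with two labels. Its weight is $q^L$.

In (5), either $a_C(v)=1$ or $a_{C'}(v)=0$. By induction on the level, every test contains a cut edge. □

### 5.3 Analysis for Far Formulas

A *front of height $h$* is a nonempty prefix-closed set of words of length at most $h$, in which each shorter word $\sigma$ has exactly one extension $\sigma(C,a)$ for each clause $C$.

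**Lemma 5.2.** *Let $\Phi$ be far and $h\le L$. For uniform $\zeta\in\Omega_h$, a front of height $h$ meets $W(\zeta)$ with probability at most*

$$b_h=\frac1{1+\eta h/2}.$$

*Proof.* The case $h=0$ is trivial. Consider a front of height $h+1\le L$ with first letters $(C,a_C)$, and write $b=b_h$.

Call a variable *inconsistent* if two of the assignments $a_C$ disagree on it. Giving each consistent variable its common value satisfies every clause without inconsistent variables. Since $\Phi$ is far, at least $\varepsilon_0q/5$ variables are inconsistent.

For a triple $(v,C,C')$, call its first branch active if $a_C(v)=1$, and its second branch active if $a_{C'}(v)=0$. Let $\pi$ be the fraction of triples with two active branches. Each inconsistent variable supplies such a triple, so $\pi\ge\eta$. Exchanging $C$ and $C'$ shows that the fraction with no active branch is also $\pi$.

By induction, an active branch meets the front for at most a fraction $b$ of the seeds in $\Omega_h$. Suppose both branches are active, with fractions $s,s'\le b$. By (T3), at least one of them meets the front with probability at most

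$$s+s'-ss'+\frac{\sqrt{ss'}}{2L}\ \le\ 2b-b^2+\frac b{2L}\ \le\ 2b-\frac{b^2}2,$$

where we used $b\ge1/L$. The overall probability is therefore at most

$$(1-2\pi)b+\pi\Big(2b-\frac{b^2}2\Big)\le b-\frac{\eta b^2}2\le\frac b{1+\eta b/2}=b_{h+1}.\qquad\square$$

An arbitrary labeling may contain many boundaries that start at different levels. The next lemma covers all such labelings.

**Lemma 5.3.** *Let $\Phi$ be far. A labeling of $G_L$ that passes a fraction $\theta$ of the tests in $I$ has cut weight at least $\theta\,\Gamma q^L$, where*

$$\Gamma=\frac{\eta L}{2H_{L+1}}.$$

*Proof.* If $e_\sigma$ is cut and $|\sigma|<L$, then each of the $q$ paths added at $e_\sigma$ contains a cut edge. Select one on each path as a child of $e_\sigma$.

This partitions the cut edges into trees. After removing the prefix $\sigma$, a tree with root $\sigma$ is a front of height $L-|\sigma|$. The cut weight is therefore

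$$q^L\sum_{\text{roots }\sigma}q^{-|\sigma|}.\tag{6}$$

A fixed letter is an admissible first letter in (5) for exactly 12 of the $12q$ triples. Given the triple, the seed that governs the rest of the word is uniform, because the expander is regular.

Hence, for a uniform seed of $\Omega_j$ with $j\geq|\sigma|$, the prefix $\sigma$ is admissible with probability $q^{-|\sigma|}$. Conditioned on this event, its continuations are the words of a uniform seed of $\Omega_{j-|\sigma|}$. By Lemma 5.2, the tree rooted at $\sigma$ meets the test with probability at most $q^{-|\sigma|}b_{j-|\sigma|}$. It meets no test of level $j<|\sigma|$.

A union bound, together with $b_h\le2/(\eta(h+1))$, gives

$$\theta\le\frac1L\sum_{\text{roots }\sigma}q^{-|\sigma|}\sum_{h=0}^Lb_h\le\frac1\Gamma\sum_{\text{roots }\sigma}q^{-|\sigma|}.$$

The claim follows from (6). □

### 5.4 Multiplying by the Set Cover Gap

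**Theorem 5.1.** *There are absolute constants $c,K>0$ with the following property. From $\Phi$ and $2\le L\le q$, one can construct in deterministic time $q^{O(L)}$ a number $J_0>0$ and a model of the kind described in Thm. 2.2, such that $q^L\le|V|\le N\le q^{KL}$ and*

$$\Phi\text{ satisfiable}\ \Rightarrow\ \min J\le J_0,\qquad\quad\Phi\text{ far}\ \Rightarrow\ \min J\ge c\,\frac{L^2\ln q}{\ln L}\,J_0 .$$

*Proof.* Repeat clauses of $\Phi$ until its length is at least $q^L$, and apply (T2) to the padded formula. This gives $(U,\mathcal S)$ and $t$. Put $J_0=tq^L$.

Take one copy of $G_L$, built from the original formula, for each $S\in\mathcal S$. Join the copies in series. Their edges are the attractive factors.

By (T4), construct a set $\mathcal H\subseteq I^{\mathcal S}$ that meets every product set of relative size at least $1/(2|U|)$. For each $u\in U$ and $\iota\in\mathcal H$, introduce a repulsive factor $f=(u,\iota)$ with

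$$E_f=\bigcup_{S\ni u}\big(\text{test }\iota_S\text{ in the copy of }S\big).$$

Its weight $\beta_f$ is the total weight of the graph. Giving all nodes different labels resolves every factor at cost $\beta_f$, so some optimal labeling resolves all factors. The size and time bounds follow from (T2)–(T4).

*Satisfiable case.* Use the labeling of Lemma 5.1 in the copies belonging to a cover of size at most $t$, and cut nothing else. Exchanging the two labels where necessary makes consecutive copies agree at their common node. All factors are resolved, at cost at most $J_0$.

*Far case.* Take a labeling that resolves all factors, and let it pass a fraction $\theta_S$ of the tests in the copy of $S$.

Fix $u\in U$. The tuples $\iota\in I^{\mathcal S}$ whose test fails in every copy $S\ni u$ form a product set that avoids $\mathcal H$. Hence

$$\prod_{S\ni u}(1-\theta_S)<\frac1{2|U|}.$$

Select each set $S$ independently with probability $\theta_S$. The selected sets cover $U$ with probability greater than $1/2$. By (T2), their expected number satisfies

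$$\sum_S\theta_S\ge\tfrac12\,c_0\,t\,L\ln q.$$

Applying Lemma 5.3 in each copy bounds the energy from below by $\frac12c_0\Gamma L\ln q\cdot J_0$. Since $\Gamma=\Omega(L/\ln L)$, the theorem follows. □

### 5.5 Choice of Parameters

*Proof of Thm. 2.2.* By (T1), an algorithm whose ratio is below the gap of Thm. 5.1 decides an NP-hard problem. We have $L\ln q\le\ln|V|\le\ln N\le KL\ln q$, so the following estimates apply equally to $N$ and $|V|$.

**(a)** Given a ratio $A\ln N$, choose a constant $L$ with $cL/\ln L>AK$. The reduction is then polynomial.

**(b)** Choose a constant $s>1/\varepsilon$ and $L=\lceil(\ln q)^s\rceil$. The reduction is quasi-polynomial, and the gap is at least $(\ln q)^{2s+1-o(1)}$. The assumed ratio is $O((\ln q)^{(s+1)(2-\varepsilon)})$, and $(s+1)(2-\varepsilon)<2s+1$.

**(c)** Fix any $\delta\in(0,1)$ and choose $L=\lceil q^\delta\rceil$. The gap is at least $cL^2$. Since $\ln\ln N\ge\ln L\ge\delta\ln q$, we have

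$$(\ln N/\ln\ln N)^2\le(K/\delta)^2L^2.$$

The assumed ratio is therefore below the gap for large $q$. A runtime of $\exp((\ln N)^C)$ becomes $\exp(q^{\delta C+o(1)})$. Here $C$ is fixed and $\delta$ is arbitrarily small, which gives the stated inclusion.

The same argument applies to bounded-error algorithms. □

## 6 Conclusion

We studied multicut energies that combine attractive Potts terms with repulsive products of unbounded order. For planar models, the best ratio achievable in randomized quasi-polynomial time is $\Theta((\log N/\log\log N)^2)$, provided that NP has no randomized subexponential algorithms. Unless P = NP, no polynomially solvable strengthening of the multicut relaxation restores the logarithmic guarantee of the second-order case.

A factor $(\log\log N)^2$ remains between our bounds for polynomial time, and between our bounds for pairwise attractive terms on arbitrary graphs.

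## Appendix

*Proof of Thm. 2.1(b).*

**Case 1 (planar models).** By Thm. 3.1, it suffices to give a polynomial $O(\log n)$-oracle. Fix a shortest path $[a,b]$ in $D$ for every unordered pair of nodes, with $[a,a]$ empty. Return the cut of least density among all sums $[a,b]+[b,c]+[c,a]$ and all sums $e+[a,b]$, where $e$ joins $a$ and $b$.

View a bond $C$ as a closed walk, and halve it recursively down to single edges. For a subwalk from $a$ to $c$ that is split at $b$, take the first kind of sum. For a single edge, take the second kind.

The shortest paths cancel in pairs, so these cuts sum to $C$. On each of the $O(\log m)$ levels, their total length is at most $2\ell(C)$. Every factor resolved by $C$ is resolved by one of them. Hence one of them has density at most $O(\log m)$ times that of $C$.

**Case 2 (pairwise attractive factors).** Räcke [17] computes in polynomial time a convex combination of trees with leaf set $V$ that has the following property. Price each tree edge at the weight of the cut that it induces in the attractive graph. Then, for every $S\subseteq V$, the cheapest set of tree edges separating $S$ from $V\setminus S$ has average price at most $O(\log n)$ times the weight of the cut around $S$.

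Apply this to the label classes of an optimal labeling, whose cut weights sum to twice its attractive cost. It follows that $\mathcal F^-$ has a cover of price $O(\log n)\min J$, consisting of cuts induced by tree edges and single factors $f$ at price $\beta_f$. The greedy set cover algorithm loses a further factor $H_g$. The common refinement of the selected cuts is the required labeling. □

## References

[1] J. H. Kappes, M. Speth, G. Reinelt, C. Schnörr. Higher-order segmentation via multicuts. arXiv:1305.6387, 2013.

[2] S. Kim, S. Nowozin, P. Kohli, C. D. Yoo. Higher-order correlation clustering for image segmentation. NIPS, 2011.

[3] E. Demaine, D. Emanuel, A. Fiat, N. Immorlica. Correlation clustering in general weighted graphs. Theor. Comput. Sci., 2006.

[4] P. Klein, C. Mathieu, H. Zhou. Correlation clustering and two-edge-connected augmentation for planar graphs. STACS, 2015.

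[5] T. Fukunaga. LP-based pivoting algorithm for higher-order correlation clustering. J. Comb. Optim., 2019.

[6] P. Klein, S. Plotkin, S. Rao, É. Tardos. Approximation algorithms for Steiner and directed multicuts. J. Algorithms, 1997.

[7] V. Nagarajan, R. Ravi. Approximation algorithms for requirement cut on graphs. Algorithmica, 2010.

[8] A. Gupta, V. Nagarajan, R. Ravi. An improved approximation algorithm for requirement cut. Oper. Res. Lett., 2010.

[9] N. Mallek, K. Simonov. Optimal approximations for the requirement cut problem on sparse graph classes. arXiv:2505.21433, 2025.

[10] G. Osipov, M. Wahlström. Parameterized complexity of equality MinCSP. arXiv:2305.11131, 2023.

[11] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.

[12] A. Gupta, I. Newman, Y. Rabinovich, A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. Combinatorica, 2004.

[13] N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms, 2000.

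[14] C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.

[15] F. Grandoni, B. Laekhanukit, S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. STOC, 2019.

[16] R. Ghuge, V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. SODA, 2020.

[17] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[18] R. Carr, S. Doddi, G. Konjevod, M. Marathe. On the red-blue set cover problem. SODA, 2000.

[19] M. Charikar et al. Approximation algorithms for directed Steiner problems. J. Algorithms, 1999.

[20] D. de Caen. A lower bound on the probability of a union. Discrete Math., 1997.

[21] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.

[22] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC, 1997.

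[23] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.

[24] S. Arora, B. Barak. Computational Complexity: A Modern Approach. Cambridge University Press, 2009.

[25] N. Linial, M. Luby, M. Saks, D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. Combinatorica, 1997.

[26] R. Impagliazzo, N. Nisan, A. Wigderson. Pseudorandomness for network algorithms. STOC, 1994.
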